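\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ev}[1]{\langle #1\rangle_s}

\title{Constant-Layer Barren Plateaus in Quantum Policy Gradients\\ using Modular CNOT Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Quantum Circuits with few layers and single-qubit readouts are expected to be trainable. We show that this expectation fails for the softmax policy of Sequeira, Santos and Barbosa, which entangles $n$ qubits with modular CNOT cascades and reads its actions from the first qubits. Fix any number of layers that is at least the number of actions. Under standard normal or uniform initialization around the origin, the expected Fisher information is $e^{-\Omega(n)}$ for every input. The same holds for Glorot initialization, and for zero-mean Gaussians of any variance, if the features carry independent noise of constant variance. The bound holds uniformly on a ball of radius $\Omega(\sqrt n)$ around the initial point, and REINFORCE with exact expectation values acts like a uniformly random agent for exponentially many samples. For uniformly distributed features and a fixed inverse temperature, we determine how far a Gaussian initialization can be improved. With two layers, no parameter value helps. With three or more, inverse-polynomial Fisher information is attainable if and only if the variance is $O(\log n/n)$, and the center must lie at distance $\Omega(\sqrt n)$ from the origin. We construct such a center without adding any gate.
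\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement Learning (RL) in large state spaces depends on policies that have few parameters and can be trained from sampled gradients. Variational Quantum Circuits (VQCs) have been proposed for this role \cite{jerbi,source}. Their best-known obstacle is the barren plateau, where gradients vanish exponentially in the number of qubits \cite{mcclean}. The usual precautions are to use few layers, to measure single qubits, and to initialize the angles with small variance.

Sequeira, Santos and Barbosa \cite{source} take all three precautions. Their circuit encodes $n$ features once and then applies $L$ layers. Layer $l$ consists of single-qubit rotations and a cascade of gates $\mathrm{CNOT}[i,(i+l)\bmod n]$. The preference for action $a$ is the expectation of $Z$ on qubit $a$. They prove that an additive approximation of the policy gradient needs a number of samples logarithmic in the number of parameters. On up to six qubits, they find that Glorot initialization \cite{glorot} does slightly better than the alternatives, and that the Fisher information spectrum suggests less susceptibility to plateaus than in classical networks. They leave the analysis of the gradient under a given initialization to future work.

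This paper carries out that analysis and finds the limit of these results as $n$ grows. The last cascade turns each readout into a Pauli string on about $n/L$ qubits. This alone does not give a plateau, because the other layers can shorten the string again, and at special angles they do. We prove that a random initialization around the origin is exponentially unlikely to achieve this, whatever its variance.

Our contributions are listed below for a fixed $L$ that is at least the number of actions. The theorems also allow $L$ to grow up to $n^{1/3}/\log n$, with exponents that lose a polynomial factor in $L$.
\begin{itemize}
\item A barren plateau for independent zero-mean normal or uniform angles. The expected Fisher information is $e^{-\Omega(n)}$, even after maximizing over a ball of radius $\Omega(\sqrt n)$ around the initial point. When the first-layer variances are bounded below by a constant, the inputs are arbitrary. For smaller variances, including Glorot's, the features must satisfy a spread condition, which independent observation noise provides (Theorem~\ref{thm:plateau}).
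\item A lower bound of $e^{\Omega(n)}$ samples, under the same conditions and with exact expectation values, before REINFORCE behaves differently from a uniformly random agent (Corollary~\ref{cor:samples}).
\item Two limits that hold around every center, for uniformly distributed features. Gaussian initialization of variance $\omega(\log n/n)$ gives superpolynomially small Fisher information (Theorem~\ref{thm:center}). With two layers, the entire landscape is flat (Proposition~\ref{prop:two}).
\item A matching construction for $L\ge3$ and uniformly distributed features. An explicit center with angles in $\{0,\pi/2\}$ gives constant Fisher information at the Glorot variance, and inverse-polynomial Fisher information at variance $O(\log n/n)$ (Theorem~\ref{thm:escape}).
\end{itemize}
For this circuit, then, the Glorot variance is optimal up to a logarithm, while the origin is the wrong center. All of these statements are asymptotic in $n$, and none contradicts the experiments of \cite{source}.

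Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the policy. Section~\ref{sec:init} states the negative results. Section~\ref{sec:enh} gives the construction and examines tightness. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

Cerezo et al.\ \cite{cerezo} prove that global observables cause barren plateaus in shallow alternating circuits, while local observables do not at logarithmic depth. H.-K.~Zhang et al.\ \cite{fldc} extend the positive result to sequential circuits in which each qubit meets a bounded number of blocks. Both works assume that the blocks form local 2-designs. Our circuit is sequential, and each qubit meets only $4L$ trainable or entangling gates. Theorem~\ref{thm:plateau} therefore shows that the conclusion of \cite{fldc} fails, at every fixed $L\ge2$, for a standard ansatz with fixed CNOTs. In RL, Sequeira et al.\ \cite{trainability} relate the plateaus of policies defined by measurement probabilities to the number of actions and the locality of the measurement. The use of the Fisher spectrum as a diagnostic goes back to Abbas et al.\ \cite{abbas}.

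Small-angle initialization is a well-studied remedy. K.~Zhang et al.\ \cite{gaussian} prove that Gaussian angles of variance $\Theta(1/L)$ avoid plateaus for local observables and CZ entanglers. Kulshrestha et al.\ \cite{kulshrestha} extend this to centers with entries in $\{0,\pi\}$ and diagonal entanglers. Theorem~\ref{thm:plateau} covers all of these centers and variances, so neither guarantee carries over to CNOT cascades. Mhiri et al.\ \cite{mhiri} guarantee gradients near any point of non-negligible curvature. They point out that the origin need not be such a point, and they show for certain circuits that a plateau persists on sufficiently wide patches of constant width. For the present ansatz, we control the supremum over a ball of radius $\Omega(\sqrt n)$, and we show that a plateau persists around every center down to the optimal standard deviation $\sqrt{\log n/n}$. Meyer et al.\ \cite{meyer} restore gradients on small patches by adding Clifford operators to the circuit. Our construction only sets angles that the circuit already has.

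The closest work in technique is that of Letcher et al.\ \cite{letcher}. They express the variance under uniform initialization through the weight of a random Pauli string, which can be estimated by sampling. Heyraud et al.\ \cite{heyraud} give a reduction to random Clifford circuits for more general angle distributions. We use this reduction, and our contribution is a tail bound on the weight that holds for all variances. Letcher et al.\ also observe that a CNOT ladder collapses an all-$X$ string, and our construction builds on this. The damping of high-weight strings by random product inputs is standard; see Huang et al.\ \cite{hcp}. Finally, at zero angles our strings obey the same recurrence as the parity of restricted partition numbers. Lemma~\ref{lem:window} is a robust form of the fact that such a sequence has no long run of zeros, as used by Karhadkar \cite{karhadkar}.

\section{Quantum Policy Gradients}\label{sec:model}

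This section fixes the policy of \cite{source}. Qubits are numbered $0,\dots,n-1$, and actions $0,\dots,|A|-1$. We write $R_G(t)=e^{-itG/2}$ for $G\in\{X,Y,Z\}$. Logarithms are natural. Throughout, $n$ is sufficiently large and
\begin{equation}\label{eq:standing}
2\le |A|\le L\le \frac{n^{1/3}}{\log n},\qquad \kappa:=\frac{n}{L^3\log L}.
\end{equation}
Thus $\kappa\ge\log^2 n$ always, and $\kappa=\Theta(n)$ for fixed $L$. Both classical benchmarks of \cite{source} satisfy $|A|\le L$.

\subsection{Embedding}

A state $s\in\mathbb R^n$ is encoded as $|s\rangle=\bigotimes_i R_X(s_i)|0\rangle$. Any normalization of the features is absorbed into $s$. We write $\ev{O}=\langle s|O|s\rangle$. On qubit $i$, the expectations of $X,Y,Z$ are $0,-\sin s_i,\cos s_i$. The \emph{weight} $|P|$ of a Pauli string is the size of its support.

\begin{definition}[Spread features]
For $\lambda<1$, a random state $s$ is \emph{$\lambda$-spread} if $\E\ev{P}^2\le\lambda^{|P|}$ for every Pauli string $P$. The features are \emph{uniform} if they are independent and uniform on $[-\pi,\pi]$.
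\end{definition}

Uniform features are $\frac12$-spread. Any state, observed with independent $\mathcal N(0,\tau^2)$ noise on each feature, is $\frac12(1+e^{-2\tau^2})$-spread. A fixed state is $\lambda$-spread if every $\cos^2s_i$ and $\sin^2s_i$ is at most $\lambda$.

\subsection{Parameterized model}

The circuit has $k=2nL$ angles and is given by
\begin{equation}
U(\theta)=C_LV_L\cdots C_1V_1,\qquad V_l=\bigotimes_{i=0}^{n-1}R_Z(\theta^z_{l,i})R_Y(\theta^y_{l,i}).
\end{equation}
The cascade $C_l$ applies the CNOT with control $i$ and target $(i+l)\bmod n$ for $i=0,1,\dots,n-1$, in this order. The order matters. It is the one used by PennyLane's \texttt{StronglyEntanglingLayers} template \cite{pennylane}, which derives from the circuit-centric classifier \cite{circuitcentric}. A cascade is sequential, so a constant number of layers does not mean constant gate depth.

\subsection{Measurement and post-processing}

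The preferences and the policy are
\begin{equation}
O_a(\theta)=U(\theta)^\dagger Z_aU(\theta),\qquad f_a(\theta,s)=\ev{O_a(\theta)},\qquad \pi(a|s)=\frac{e^{\beta f_a(\theta,s)}}{\sum_b e^{\beta f_b(\theta,s)}},
\end{equation}
where $\beta$ is the inverse temperature. In each angle $t$, the function $f_a$ is a linear combination of $1,\cos t,\sin t$. This gives the parameter-shift rule
\begin{equation}\label{eq:shift}
\partial_jf_a(\theta,s)=\tfrac12\big[f_a(\theta+\tfrac\pi2e_j,s)-f_a(\theta-\tfrac\pi2e_j,s)\big].
\end{equation}

\subsection{Gradient estimation}

REINFORCE \cite{williams} uses $N$ trajectories of length $T$ to form the estimate
\begin{equation}\label{eq:reinforce}
\hat g=\frac1N\sum_{i=0}^{N-1}\sum_{t=0}^{T-1}\big(G_t(\tau_i)-b_t\big)\,\nabla_{(\theta,\beta)}\log\pi(a_{i,t}|s_{i,t}).
\end{equation}
Here $G_t$ is the discounted return, and the baseline $b_t$ is either zero or the batch average of $G_t$. Rewards are at most $R_{\max}$ in absolute value.

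For a given distribution of states, the Fisher information matrix of the angles is
\begin{equation}\label{eq:fisher}
F(\theta)=\beta^2\,\E_s\operatorname{Cov}_{a\sim\pi(\cdot|s)}\big(\nabla_\theta f_a\big),\qquad\text{so}\qquad \tr F(\theta)\le\beta^2\sum_a\E_s\|\nabla_\theta f_a\|_2^2 .
\end{equation}
An upper bound on the trace bounds every eigenvalue.

\section{The effect of initialization}\label{sec:init}

\subsection{Initialization around the origin}

\begin{definition}[Admissible initialization]
A random $\theta\in\mathbb R^k$ is \emph{admissible} if its entries are independent and each satisfies
\[
\E\sin2\theta_j=0,\qquad p_j:=\E\sin^2\theta_j\le\tfrac34 .
\]
\end{definition}

This includes $\mathcal N(0,\sigma_j^2)$ and $U(-r_j,r_j)$ for all $\sigma_j,r_j\ge0$, which may differ between gates and depend on $n$. It also includes their shifts by multiples of $\pi$. Glorot initialization is the Gaussian case with $\sigma^2=\Theta(1/n)$.

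To measure the signal available anywhere within distance $\rho$ of $\theta$, let
\begin{equation}
\Phi_\rho(\theta,s)=\sum_a\ \sup_{\|\delta\|_2\le\rho}\Big(f_a(\theta+\delta,s)^2+\|\nabla_\theta f_a(\theta+\delta,s)\|_2^2\Big).
\end{equation}

\begin{theorem}[Plateau at every variance]\label{thm:plateau}
For each $\lambda\in[\frac12,1)$ there is $c>0$ such that the following holds under \eqref{eq:standing}. Let $\theta$ be admissible, let $s$ be independent of $\theta$, and assume at least one of these conditions:
\begin{enumerate}
\item[(S)] the state $s$ is $\lambda$-spread;
\item[(I)] every angle of the first layer satisfies $1-\lambda\le p_j\le\lambda$.
\end{enumerate}
Then
\begin{equation}
\E\,\Phi_\rho(\theta,s)\le e^{-c\kappa}\qquad\text{for}\qquad\rho=\frac{c\sqrt n}{L^{7/2}\log L}.
\end{equation}
In particular, $\E\sup_{\|\delta\|_2\le\rho}\tr F(\theta+\delta)\le\beta^2e^{-c\kappa}$.
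\end{theorem}

Condition (I) holds with $\lambda=\frac34$ for $\mathcal N(0,1)$, $U(-1,1)$ and $U(-\pi,\pi)$. For these initializations the states are unrestricted. For very small angles some condition on the states is needed, since $f_a(0,0)=1$.

For fixed $L$, the ball contains a cube whose side does not shrink with $n$. The theorem thus excludes a narrow valley near the initial point, which an average-case bound would allow. Taking $\theta=0$ also covers, under (S), every correlated initialization supported within distance $\rho$ of the origin.

The proof, in Appendix~\ref{app:plateau}, follows the readout backwards through the circuit as a random Pauli string. The string can end with low weight only if some layer changes it at many sites. The process is doubly stochastic, so after many such changes no single outcome is likely. There are too few low-weight strings for a union bound to compensate.

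\subsection{Sample complexity of training}

We consider any optimizer for $\vartheta=(\theta,\beta)$ whose steps obey
\begin{equation}\label{eq:optimizer}
\|\vartheta^{(i+1)}-\vartheta^{(i)}\|_2\le\eta\,\max_{j\le i}\|\hat g_j\|_2 .
\end{equation}
Gradient ascent has this form. So does ADAM \cite{adam}, with $\eta$ equal to its learning rate divided by the stabilizing constant in its denominator.

\begin{corollary}[Exponentially many samples]\label{cor:samples}
Let $\theta^{(0)}$ be admissible. Assume either (I), or that the state seen by the uniformly random agent at each time step is $\lambda$-spread. Put $K=e^{c\kappa/40}$, with $c$ from Theorem~\ref{thm:plateau}. Run an optimizer satisfying \eqref{eq:optimizer} on the estimates \eqref{eq:reinforce}, with exact expectation values, for $M$ samples in total. If
\[
M,\ \eta,\ R_{\max},\ |\beta^{(0)}|\ \le\ K,
\]
then the run can be coupled with that of the uniformly random agent so that, with probability at least $1-1/K$, all trajectories coincide and every $\|\hat g_j\|_2$ is at most $1/K$.
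\end{corollary}

The logarithmic sample bound of \cite{source} concerns additive error and is consistent with this. The corollary shows that, for these initializations and fixed $L$, it cannot be strengthened to a subexponential bound on the samples needed to learn. Training $\beta$ does not change this. The proof is in Appendix~\ref{app:samples}.

\subsection{Initialization around an arbitrary point}

Moving the center of the initialization helps only if the variance is small and there are at least three layers.

\begin{theorem}[Variance limit for every center]\label{thm:center}
There is an absolute constant $c>0$ such that, under \eqref{eq:standing} and with uniform features, every $\mu\in\mathbb R^k$ and every $\sigma>0$ satisfy
\begin{equation}
\E_{\theta\sim\mathcal N(\mu,\sigma^2I)}\tr F(\theta)\le3\beta^2|A|k\,\exp\Big(-\frac{c\,\min(\sigma^2,1)\,n}{L\log L}\Big).
\end{equation}
\end{theorem}

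\begin{proposition}[Two layers]\label{prop:two}
Let $L=|A|=2$, with uniform features. For every $\theta\in\mathbb R^k$, both $\E_sf_a^2$ and each $\E_s(\partial_jf_a)^2$ are at most $2^{3-n/2}$.
\end{proposition}

Appendices~\ref{app:center} and~\ref{app:two} contain the proofs.

\section{Attainable enhancements}\label{sec:enh}

From three layers on, the cascades can be made to cancel each other's effect on a readout.

\begin{theorem}[A center outside the plateau]\label{thm:escape}
Assume \eqref{eq:standing}, $L\ge3$ and uniform features. There is $\mu\in\{0,\pi/2\}^k$, computable in time $O(nL)$ and with $\|\mu\|_2\le6\sqrt n$, such that for every $\sigma\ge0$,
\begin{equation}
\E_{\theta\sim\mathcal N(\mu,\sigma^2I)}\tr F(\theta)\ \ge\ \frac{\beta^2e^{-4|\beta|}}{2^{11}|A|^2}\;e^{-14\sigma^2n}.
\end{equation}
\end{theorem}

The bound does not depend on $L$. At the Glorot variance it does not depend on $n$ either. The numerical constants have not been optimized. The proof is in Appendix~\ref{app:escape}.

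The same construction gives a two-action, one-step task that depends on at most eleven features and on which the circuit can beat the uniform policy by a constant. Corollary~\ref{cor:samples} applies to this task, so the lower bound is not caused by a lack of expressivity.

Table~\ref{tab:summary} combines the results. Its first row follows from Theorem~\ref{thm:plateau}, by taking $\delta=\mu$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
\textbf{Center $\mu$} & \textbf{Variance $\sigma^2$} & \textbf{$\E\tr F$}\\
\hline
any with $\|\mu\|_2\le\rho=\Theta(\sqrt n)$ & any & $e^{-\Omega(n)}$\\
any & $\omega(\log n/n)$ & $n^{-\omega(1)}$\\
Theorem~\ref{thm:escape}, with $\|\mu\|_2=O(\sqrt n)$ & $O(\log n/n)$ & $\ge n^{-O(1)}$\\
Theorem~\ref{thm:escape} & $O(1/n)$ & $\Omega(1)$\\
\hline
\end{tabular}
\caption{Initialization $\mathcal N(\mu,\sigma^2I)$ with uniform features, fixed $L\ge3$ and fixed $\beta\ne0$.}
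\label{tab:summary}
\end{table}

For fixed $L\ge3$, both the radius $\sqrt n$ and the variance $\log n/n$ are therefore optimal up to constant factors. The linear exponent in Theorem~\ref{thm:plateau} is also optimal: $f_a(0,s)$ is a product of at most $n$ cosines, so its mean square is at least $2^{-n}$ for uniform features. When $L$ grows, a polynomial loss in the exponent cannot be avoided.

\begin{proposition}[Dependence on the number of layers]\label{prop:layers}
Assume \eqref{eq:standing} and uniform features, and let $L\ge4$ be a power of two. There is an admissible initialization with $\E f_0^2\ge2^{-4n/L}$.
\end{proposition}

The proof is in Appendix~\ref{app:layers}. We do not determine the exact power of $L$ between this bound and Theorem~\ref{thm:plateau}.

The position of the readout also matters. The proofs of Theorems~\ref{thm:plateau} and~\ref{thm:center} use only that the last cascade spreads the readout over every $L$-th site of an interval of length $\Omega(n)$. With other constants, they apply to a readout on any qubit $a\ge n/2$. They do not apply to every qubit, since for example $C_L^\dagger Z_LC_L=Z_0Z_L$.

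\section{Conclusion}\label{sec:conclusion}

The circuit of \cite{source} has a barren plateau at any fixed number of layers that is at least the number of actions, despite its single-qubit readouts. Reducing the variance of the initialization does not remove the plateau when the features are spread. REINFORCE then needs exponentially many samples to depart from random play. For uniform features and at least three layers, a Gaussian initialization avoids the plateau only with variance $O(\log n/n)$ and a center at distance $\Omega(\sqrt n)$ from the origin. An explicit center meets both limits.

Three questions remain. The first is the exact dependence on $L$, including the range $L>n^{1/3}/\log n$ that we do not treat. The second is whether the lower bound on samples persists under shot noise, which can push the parameters out of the flat ball. The third is whether training succeeds from the new center, since Theorem~\ref{thm:escape} concerns only the signal at initialization.

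\appendix

\section{Propagation of Pauli strings}

This appendix collects the tools used in all the proofs. Pauli strings are taken up to sign. A string $P$ is described by bit vectors $x(P),z(P)\in\mathbb F_2^n$, where $I,X,Z,Y$ correspond to $(x_i,z_i)=(0,0),(1,0),(0,1),(1,1)$. Intervals are sets of integers, and $D=L(L+1)/2$.

\subsection{Two elementary facts}

For real $0<w\le n$, let $N_w$ be the number of strings of weight at most $w$. Since $\sum_Pt^{|P|}=(1+3t)^n$, the choice $t=w/(3n)$ gives
\begin{equation}\label{eq:count}
N_w\le t^{-w}(1+3t)^n\le(3en/w)^w .
\end{equation}

For uniform features, the functions $s\mapsto\ev{P}$ are orthogonal. A Hermitian operator $O=\sum_P\hat O(P)P$ therefore satisfies
\begin{equation}\label{eq:parseval}
\E_s\ev{O}^2=\sum_{P\in\{I,Y,Z\}^n}2^{-|P|}\,\hat O(P)^2 .
\end{equation}
We use the norm $\|O\|^2=\sum_P\hat O(P)^2$, which is invariant under unitary conjugation.

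\subsection{One cascade}

\begin{lemma}[Action of a cascade]\label{lem:cascade}
Let $2l\le n$. If $Q$ has bits $(x,z)$, then $C_l^\dagger QC_l$ has bits $(x',z')$, where $x'$ is a linear function of $x$ and
\begin{align}
x'_i&=x_i+x_{i-l} &&(2l\le i<n),\label{eq:x}\\
z'_i&=z_i+z'_{i+l} &&(0\le i<n-l),\label{eq:z}\\
z'_i&=z_i+z_{i+l-n} &&(n-l\le i<n).\label{eq:wrap}
\end{align}
\end{lemma}

\begin{proof}
Conjugation by a CNOT adds the $x$ bit of the control to that of the target, and the $z$ bit of the target to that of the control. The gates are processed in the order $i=n-1,\dots,0$.

The bit $z_i$ changes only at step $i$. If $i<n-l$, the target $i+l$ has already been updated, which gives \eqref{eq:z}. Otherwise the target is $i+l-n<i$ and has not been updated, which gives \eqref{eq:wrap}.

For $i\ge2l$, the bit $x_i$ changes only at step $i-l$. The bit $x_{i-l}$ changes only at the later step $i-2l$. This gives \eqref{eq:x}.
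\end{proof}

We use two consequences. First, for $a<L$ the string $C_L^\dagger Z_aC_L$ contains only $I$ and $Z$, and
\begin{equation}\label{eq:comb}
\text{for }L\le i<n,\text{ it has a }Z\text{ at site }i\text{ if and only if }i\equiv n+a\pmod L.
\end{equation}
It has at most two $Z$'s below site $L$, so its weight lies between $n/(2L)$ and $n/L+2$. Second, if $z$ vanishes on $[0,l)$, then
\begin{equation}\label{eq:suffix}
z'_i=z_i+z_{i+l}+z_{i+2l}+\cdots\qquad\text{for all }i,
\end{equation}
where the sum runs over indices below $n$.

\subsection{Paths}

A \emph{path} for action $a$ is a sequence of strings $P_L,Q_L,P_{L-1},\dots,P_1,Q_1$ such that
\[
P_L=C_L^\dagger Z_aC_L,\qquad \supp Q_l=\supp P_l,\qquad P_{l}=C_{l}^\dagger Q_{l+1}C_{l}\quad(l<L).
\]
The step from $P_l$ to $Q_l$ represents the rotation layer $V_l$. Let $h_l$ be the number of sites at which $P_l$ and $Q_l$ differ.

\begin{lemma}[Short strings require many changes]\label{lem:window}
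Every path satisfies $|P_1|+\sum_{l=2}^Lh_l\ge n/L^2$.
\end{lemma}

\begin{proof}
Consider a window $W=[u,u+D)\subseteq[L,n)$. Suppose that $P_1$ is the identity on $W$, and that $P_l$ and $Q_l$ agree on $W$ for every $l\ge2$. We claim that $z(P_l)$ vanishes on
\[
W_l=\big[u,\ u+D-l(l-1)/2\big).
\]
This is clear for $l=1$. If $i\in W_{l+1}$, then $i$ and $i+l$ both lie in $W_l$. By \eqref{eq:z},
\[
z(P_{l+1})_i=z(Q_{l+1})_i=z(P_l)_i+z(P_l)_{i+l}=0,
\]
which proves the claim by induction. But $W_L$ consists of $L$ consecutive sites, and this contradicts \eqref{eq:comb}.

Hence every window contains a site of $\supp P_1$ or a site changed by some layer $l\ge2$. There are $\lfloor(n-L)/D\rfloor$ disjoint windows. This number is at least $n/L^2$, because $D\le3L^2/4$ and $n\ge5L^2$.
\end{proof}

Now let $\theta$ be admissible. If a string $P$ commutes with the generator $G$ of a rotation, it is unchanged. Otherwise $R_G(t)^\dagger PR_G(t)=P\cos t\pm P'\sin t$, where $P'$ is the string proportional to $GP$. Since $\E\sin2\theta_j=0$, the average of the tensor square of this operator is
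\[
(1-p_j)\,P\otimes P+p_j\,P'\otimes P'.
\]
The angles are independent, so we can apply this gate by gate. For every $s$ we obtain
\begin{equation}\label{eq:chain}
\E_\theta f_a(\theta,s)^2=\E\,\ev{Q_1}^2,
\end{equation}
where the right side is an average over a random path. This is the reduction of \cite{letcher,heyraud}.

The random path is a Markov chain. In the step from $P_l$ to $Q_l$, the non-identity sites evolve independently. With rows and columns ordered $X,Y,Z$, the transition matrix at a site is
\begin{equation}\label{eq:kernel}
\begin{pmatrix}
(1-p')(1-p)&p'&(1-p')p\\
p'(1-p)&1-p'&p'p\\
p&0&1-p
\end{pmatrix},
\end{equation}
where $p$ and $p'$ are the values of $p_j$ for the $R_Y$ and $R_Z$ gates there. This matrix is doubly stochastic, and its off-diagonal entries are at most $3/4$.

\section{Upper bounds on the gradient}

\subsection{Plateau at every variance}\label{app:plateau}

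We first bound the second moment at the initial point, and then extend the bound to a ball.

\begin{lemma}[Second moment]\label{lem:moment}
Under the hypotheses of Theorem~\ref{thm:plateau}, there is $c_1\in(0,1]$, depending only on $\lambda$, such that $\E f_a^2\le2Le^{-c_1\kappa}$ for every action $a$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:damp}
\E f_a^2\le\E\,\lambda^{|P_1|}.
\end{equation}
Under (S), this follows from \eqref{eq:chain} and $|Q_1|=|P_1|$. Under (I), every entry of \eqref{eq:kernel} in the first layer is at most $\lambda$. The squared expectations of $X,Y,Z$ in a pure qubit state sum to one. Given $P_1$, each non-identity site therefore contributes a factor of at most $\lambda$ to the mean of $\ev{Q_1}^2$, for every $s$.

Next, fix a string $P^*$, a layer $l\ge2$ and a number $h\geq 0$. Let $\mathcal K_l(P,Q)$ be the transition probability from $P_l=P$ to $Q_l=Q$. By \eqref{eq:kernel}, it is at most $(3/4)^h$ whenever $P$ and $Q$ differ in at least $h$ sites.

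Let $u(P)=\Pr[P_l=P]$, and let $v(Q)$ be the transition probability from $Q_l=Q$ to $P_1=P^*$. Clearly $\sum_Pu(P)=1$. Also $\sum_Qv(Q)=1$, because cascades permute the strings and rotation layers are doubly stochastic. Hence
\begin{equation}\label{eq:key}
\Pr[h_l\ge h,\ P_1=P^*]\le\sum_{P,Q}u(P)\,(3/4)^h\,v(Q)=(3/4)^h .
\end{equation}

Put $w=c_0\kappa$, where $c_0$ is a small absolute constant, so that $w\le n/(2L^2)$. If $|P_1|\le w$, Lemma~\ref{lem:window} gives a layer $l\ge2$ with $h_l\ge n/(2L^3)$. A union bound over $l$ and $P^*$ in \eqref{eq:key} yields
\[
\Pr\big[|P_1|\le w\big]\le L\,N_w\,(3/4)^{n/(2L^3)} .
\]
By \eqref{eq:count},
\[
\log N_w\le\frac{n}{L^3}\cdot\frac{c_0\log(3eL^3\log L/c_0)}{\log L}.
\]
The second factor tends to zero with $c_0$, uniformly in $L\ge2$. We fix $c_0$ so that it is at most $\frac14\log\frac43$. Then \eqref{eq:damp} gives
\[
\E f_a^2\le\lambda^{c_0\kappa}+L\,(3/4)^{n/(4L^3)}.
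\]
The lemma follows because $n/L^3\ge\kappa\log2$.
\end{proof}

\begin{lemma}[From an average to a supremum]\label{lem:ball}
Let $g:\mathbb R^k\to\mathbb R$ be, in each variable $t$, a linear combination of $1,\cos t,\sin t$. Let $0<q\le\frac12$. Let $\xi$ have independent entries, equal to $0$ with probability $1-q$ and to each of $\pm\pi/2$ with probability $q/2$. Then, for all $\theta$ and $\delta$,
\[
g(\theta+\delta)^2+\|\nabla g(\theta+\delta)\|_2^2\le\Big(1+\frac{2k}q\Big)\,e^{2qk+\|\delta\|_2^2/q}\ \E_\xi\,g(\theta+\xi)^2 .
\]
\end{lemma}

\begin{proof}
By translation we may take $\theta=0$. In one variable,
\[
g(t)=\alpha_0(t)\,g(0)+\alpha_+(t)\,g(\tfrac\pi2)+\alpha_-(t)\,g(-\tfrac\pi2),\qquad \alpha_0=\cos t,\quad\alpha_\pm=\frac{1-\cos t\pm\sin t}2 .
\]
Dividing the squared coefficients by the probabilities of the three points gives
\[
\frac{\alpha_0^2}{1-q}+\frac{\alpha_+^2+\alpha_-^2}{q/2}=\frac{\cos^2t}{1-q}+\frac{2(1-\cos t)}q\le1+2q+\frac{t^2}q\le e^{2q+t^2/q}.
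\]
The same expression for the derivatives $\alpha_0',\alpha_\pm'$ equals $\sin^2t/(1-q)+1/q$, which is at most $2/q$.

Apply the interpolation formula in all $k$ variables, and then the Cauchy--Schwarz inequality with respect to the law of $\xi$. The resulting sum factors over the variables, so
\[
g(\delta)^2\le e^{2qk+\|\delta\|_2^2/q}\,\E\, g(\xi)^2.
\]
For $(\partial_jg(\delta))^2$, the $j$-th factor is replaced by one that is at most $2/q$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Take $\xi$ as in Lemma~\ref{lem:ball}, independent of $(\theta,s)$. Adding $\pm\pi/2$ to an angle changes the sign of $\sin2\theta_j$ and exchanges $\sin^2\theta_j$ with $\cos^2\theta_j$. So adding $\xi$ replaces $p_j$ by $(1-q)p_j+q(1-p_j)$, which lies between $p_j$ and $\frac12$. Thus $\theta+\xi$ is admissible, and it satisfies (I) if $\theta$ does. Lemma~\ref{lem:moment} therefore applies to $\theta+\xi$.

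Choose
\[
q=\frac{c_1\kappa}{8k},\qquad\rho=\frac{c_1\kappa}{\sqrt{32k}}=\frac{c_1\sqrt n}{8L^{7/2}\log L}.
\]
Then $q\le\frac12$ and $2qk=\rho^2/q=c_1\kappa/4$. The two lemmas give
\[
\E\,\Phi_\rho\le2L|A|\Big(1+\frac{2k}q\Big)e^{-c_1\kappa/2}.
\]
The prefactor is polynomial in $n$, while $\kappa\ge\log^2n$. For large $n$ the bound is therefore at most $e^{-c\kappa}$ with $c=c_1/8$. The statement about $F$ follows from \eqref{eq:fisher}.
\end{proof}

\subsection{Exponentially many samples}\label{app:samples}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Put $\epsilon=e^{-c\kappa/4}=K^{-10}$. Generate the $M$ samples of the uniformly random agent independently of $\theta^{(0)}$. Call the outcome \emph{good} if $\Phi_\rho(\theta^{(0)},s)\le\epsilon^2$ at all $M$ states. By Theorem~\ref{thm:plateau} and Markov's inequality, the outcome is good except with probability at most $M\epsilon^2$.

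We couple the learner to this run. While their histories agree, the learner copies the random agent's action $a$ with probability $\min(1,|A|\pi(a|s))$. If it declines, it draws an action with probability proportional to $(\pi(\cdot|s)-1/|A|)_+$ and continues independently. Given the past, its action then has law $\pi(\cdot|s)$, as required.

Condition on a good outcome. Suppose that the learner has always copied so far, and that $\|\vartheta-\vartheta^{(0)}\|_2\le\min(\rho,1)$. Then $|\beta|\le K+1$, and at the current state $|f_a|\le\epsilon$ and $\|\nabla_\theta f_a\|_2\le\epsilon$ for all $a$. The score therefore satisfies
\[
\|\nabla_{(\theta,\beta)}\log\pi(a|s)\|_2\le2(|\beta|+1)\epsilon\le6K\epsilon .
\]
Since $|G_t-b_t|\le2TR_{\max}$ and $T\le M\le K$, every estimate computed under these conditions has
\[
\|\hat g\|_2\le12K^4\epsilon=12K^{-6}.
\]
There are at most $M$ updates, so by \eqref{eq:optimizer} the total displacement is at most $12K^{-4}$. This is smaller than $\min(\rho,1)$, because $\rho\ge c/n$ and $K$ is superpolynomial in $n$. By induction, the parameters remain in this ball as long as the learner copies.

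In the ball, $|A|\pi(a|s)\ge e^{-2|\beta|\epsilon}\ge1-4K\epsilon$. The coupling thus fails with probability at most $M\epsilon^2+4MK\epsilon\le1/K$.
\end{proof}

\subsection{Variance limit for every center}\label{app:center}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Write $\theta=\mu+\xi$, and let $p=\E\sin^2\xi_j=\frac12(1-e^{-2\sigma^2})$. Then $\frac13\min(\sigma^2,1)\le p\le\frac12$. Let $S$ be the support of $C_L^\dagger Z_aC_L$, and let $m=|S|\ge n/(2L)$.

Condition on all angles except the $\theta^y_{L,i}$. The $R_Z$ gates of layer $L$ commute with the $Z$ string on $S$. Expanding the rotations $R_Y(\xi^y_{L,i})$ gives
\[
O_a(\theta)=\sum_{B\subseteq S}\ \prod_{i\in B}\sin\xi^y_{L,i}\prod_{i\in S\setminus B}\cos\xi^y_{L,i}\ \cdot\,O_B .
\]
Here $O_B$ is, up to sign, the string $X_BZ_{S\setminus B}$ conjugated by a fixed unitary that does not depend on $B$. So the $O_B$ are orthonormal. Products of distinct coefficients have mean zero, and the coefficient of $O_B$ has mean square $\omega_B=p^{|B|}(1-p)^{m-|B|}$.

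Let $\Pi_w$ project onto the span of the strings of weight at most $w$. By \eqref{eq:parseval},
\[
\E f_a^2=\sum_B\omega_B\,\E_s\ev{O_B}^2\le2^{-w}+\sum_B\omega_B\|\Pi_wO_B\|^2 .
\]
The sets with $|B|<pm/2$ have total mass at most $e^{-pm/8}$, by the Chernoff bound. Every other set has $\omega_B\le p^{pm/2}$. Bessel's inequality gives $\sum_B\|\Pi_wO_B\|^2\le N_w$. Hence
\[
\E f_a^2\le2^{-w}+e^{-pm/8}+N_w\,p^{pm/2}.
\]

Take $w=c_0pm/\log L$. By \eqref{eq:count} and $n\le2Lm$,
\[
\log N_w\le\frac{c_0pm}{\log L}\Big(\log\frac{6eL\log L}{c_0}+\log\frac1p\Big)\le\frac{pm}4\log\frac1p
\]
for a small enough absolute constant $c_0$. The last step uses $\log L\ge\log 2$ and $\log(1/p)\ge\log2$. The third term is then at most $2^{-pm/4}$, and so
\[
\E f_a^2\le3\exp\Big(-\frac{c\min(\sigma^2,1)\,n}{L\log L}\Big).
\]
This holds for every center, including $\mu\pm\frac\pi2e_j$. By \eqref{eq:shift}, the same bound holds for each $\E(\partial_jf_a)^2$. Equation \eqref{eq:fisher} completes the proof.
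\end{proof}

\subsection{Two layers}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Single-qubit gates preserve supports. For every $\theta$, the operator $O_a(\theta)$ is therefore a unit-norm combination of endpoints $Q_1$ of paths.

Take any path and a site $i\in[3,n-2]$ in the support of $Q_2$. By \eqref{eq:comb}, $Q_2$ is the identity at site $i-1$. If $x(Q_2)_i=1$, then \eqref{eq:x} gives $x(P_1)_i=1$. If $z(Q_2)_i=1$, then \eqref{eq:z} gives $z(P_1)_i+z(P_1)_{i+1}=1$. In both cases the support of $P_1$ meets $\{i,i+1\}$.

These pairs are disjoint, and there are at least $n/2-3$ of them. So $|Q_1|\ge n/2-3$, and \eqref{eq:parseval} gives the bound on $\E_sf_a^2$. The bound on the derivatives follows from \eqref{eq:shift}.
\end{proof}

\section{Constructions}

\subsection{A center outside the plateau}\label{app:escape}

With angles in $\{0,\pi/2\}$, the step from $P_l$ to $Q_l$ is deterministic. At each site, the $R_Z$ gate can first exchange $X$ and $Y$, and the $R_Y$ gate can then exchange $X$ and $Z$. We may therefore choose $Q_l$ to be any string of $X$'s and $Z$'s on $\supp P_l$, keeping all angles outside this support at zero.

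For $B\subseteq\supp P_l$, \emph{marking $B$ in layer $l$} means that $Q_l$ has $Z$ on $B$ and $X$ on the rest of the support.

\begin{lemma}[Collapsing a readout]\label{lem:collapse}
For $L\ge3$, the marks in layers $L,\dots,2$ can be chosen so that the path for action $0$ has $|P_1|\le11$ and $\sum_l|P_l|\le7n$.
\end{lemma}

\begin{proof}
\emph{Layers $L,\dots,5$.} If $L=5$, mark the empty set in layer $5$. If $L\ge6$, mark in layer $L$ the sites $n-tL$ for $1\le t\le L-1$. They lie in $\supp P_L$ by \eqref{eq:comb}, they all exceed both $L$ and $n-L^2$, and they represent each residue modulo $L-1$ exactly once. By \eqref{eq:suffix}, the support of $P_{L-1}$ contains $[0,n-L^2]$.

Mark the empty set in layers $L-1,\dots,5$, so that the following strings contain only $I$ and $X$. By \eqref{eq:x}, $P_{L-2}$ is the identity on $[2L,n-L^2]$. Each further cascade $C_l$ moves the left end of this interval to the right by at most $l$. Hence
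\[
|P_l|\le2L+L^2/2+L^2\le2L^2\qquad(4\le l\le L-2).
\]
At most five values of $l$ lie outside this range, for any $L\geq 3$. Whatever is done in the remaining layers, $\sum_l|P_l|\le5n+2L^3\le7n$.

\emph{Layer $4$.} Suppose $L\ge4$, and let $j=\max\supp P_4$. If $j\le4$, mark the empty set in layers $4,3,2$. Then \eqref{eq:x} gives $\supp P_1\subseteq[0,10]$, and we are done. If $j\ge5$, mark $\{j\}$ in layer $4$. By \eqref{eq:suffix} and \eqref{eq:x},
\begin{equation}\label{eq:three}
\{j-3,j\}\subseteq\supp P_3\subseteq[0,j+3].
\end{equation}
If $L=3$, then \eqref{eq:three} holds with $j=n-3$, by \eqref{eq:comb}.

\emph{Layers $3$ and $2$.} Mark $\{j-3,j\}$ in layer $3$. These two sites have opposite parity and are at least $2$. So \eqref{eq:suffix} and \eqref{eq:x} give
\[
[0,j-2]\subseteq\supp P_2\subseteq[0,j+5].
\]
Mark the empty set in layer $2$. By \eqref{eq:x}, $\supp P_1\subseteq\{0,1\}\cup[j-1,j+6]$, a set of at most ten sites.
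\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Use the marks of Lemma~\ref{lem:collapse}, and let $S=\supp P_1$. This set is nonempty, since conjugation cannot produce the identity. Choose $i_0\in S$ and mark $S\setminus\{i_0\}$ in layer $1$. This defines $\mu$, with
\[
O_0(\mu)=\pm X_{i_0}Z_{S\setminus\{i_0\}}.
\]
Each layer is processed in time $O(n)$. At most $2\sum_l|P_l|\le14n$ angles are nonzero, so $\|\mu\|_2\le6\sqrt n$.

Let $\theta\sim\mathcal N(\mu,\sigma^2I)$. Averaging over the noise of one gate multiplies a string that anticommutes with its generator by $e^{-\sigma^2/2}$, and leaves the other strings unchanged. Therefore
\[
\E_\theta O_a(\theta)=e^{-\sigma^2v_a/2}\,O_a(\mu),
\]
where $v_a$ is the number of anticommuting rotations along the path for action $a$. In particular $v_0\le14n$.

Let $\partial$ be the derivative with respect to $\theta^y_{1,i_0}$. This is the first gate on qubit $i_0$, so $\partial O_a=\frac i2[Y_{i_0},O_a]$. Hence
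\[
\E_\theta\,\partial O_0=\pm e^{-\sigma^2v_0/2}Z_S.
\]
The strings $O_1(\mu)$ and $O_0(\mu)$ are different, so $\E_\theta\,\partial O_1$ has no $Z_S$ component. By Jensen's inequality and \eqref{eq:parseval},
\[
\E_{\theta,s}(\partial f_0-\partial f_1)^2\ge2^{-|S|}e^{-\sigma^2v_0}\ge2^{-11}e^{-14\sigma^2n}.
\]
Finally, $\operatorname{Var}_{a\sim\pi}(\partial f_a)\ge\pi(0|s)\pi(1|s)(\partial f_0-\partial f_1)^2$, and each action has probability at least $e^{-2|\beta|}/|A|$. Substituting in the definition \eqref{eq:fisher} of $F$ proves the theorem.
\end{proof}

We now give the task mentioned in Section~\ref{sec:enh}. Let $|A|=2$, and define $\mu^*$ by marking all of $S$ in layer $1$. Then $f_0(\mu^*,s)=\pm\prod_{i\in S}\cos s_i$. With uniform features, let action $0$ earn this amount and action $1$ earn its negative. The uniform policy earns zero on average. At $\mu^*$, the functions $f_0$ and $f_1$ are orthogonal. Using $|\tanh y-y|\le|y|^3/3$, the expected reward for $\beta>0$ is
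\[
\E_s\Big[f_0\tanh\frac{\beta(f_0-f_1)}2\Big]\ge2^{-12}\beta-\frac{\beta^3}3 .
\]
This is a positive constant for $\beta=2^{-6}$.

\subsection{Dependence on the number of layers}\label{app:layers}

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
Let the $R_Y$ angles of layers $1$ and $L$ be uniform on $[-\pi,\pi]$, and set all other angles to zero. This initialization is admissible. With probability at least $2^{-n/L-2}$, layer $L$ turns every $Z$ of $P_L$ into $X$.

In that case, let $x=x(Q_L)$, and let $\Delta$ be the shift $(\Delta x)_i=x_{i-1}$. By \eqref{eq:x}, on the sites $i\ge2L+D$ we have
\[
x(P_1)=\prod_{l=1}^{L-1}(1+\Delta^l)\,x .
\]
Over $\mathbb F_2$, every factor is divisible by $1+\Delta$, and the factor $l=2$ is divisible by $(1+\Delta)^2$. The product is thus divisible by $(1+\Delta)^L$, which equals $1+\Delta^L$ because $L$ is a power of two. By \eqref{eq:comb}, $(1+\Delta^L)x$ vanishes at all sites $i\ge2L$. So $P_1$ is an $X$ string of weight at most $2L+D$.

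Layer $1$ turns this into a $Z$ string with probability $2^{-|P_1|}$, and that string has $\E_s\ev{Q_1}^2=2^{-|P_1|}$. By \eqref{eq:chain},
\[
\E f_0^2\ge2^{-n/L-2-2(2L+D)}\ge2^{-n/L-3L^2}\ge2^{-4n/L},
\]
where we used $L\ge4$ and $L^3\le n$.
\end{proof}

\end{document}
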